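# Minimal Actuation for Small-Time Local Controllability of Aerial Manipulators with Elastic Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how few inputs an aerial manipulator needs to be Small-Time Locally Controllable (STLC) at hover. The rotors have fixed parallel axes and positive inertia, the joints are frictionless, and the inputs are rotor accelerations and joint torques. No single one of these inputs suffices, but two rotors can suffice without any joint motor. For a symmetric base carrying a planar arm of two slender links on linear springs, a hover with both links pointing below the horizontal is STLC if and only if the elbow is bent. This holds for all masses, lengths and stiffnesses, and it covers position, heading and the arm itself. Locking the joints destroys the property unless the differential rotor torque lies along a principal axis of inertia. With suitable springs, two rotors also control any larger number of slender links. The positive results come from two quadratic drifts that we show to have opposite signs.

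*Keywords:* Controllability; Geometric Mechanics; Underactuated Systems; Passive Joints; Flying Robots.

## 1. Introduction

An aerial manipulator is a multirotor that carries a jointed arm. Every rotor and every joint normally has its own motor, and every motor costs payload. This paper asks how many of these motors are needed to move the whole system in every direction near hover.

Wei et al. (2021a) studied a vehicle with at least four rotors and a motorized planar two-link arm, with rotor accelerations and joint torques as inputs. Using the condition of Sussmann (1987), they concluded that these six or more inputs make the reduced state, which omits position, STLC at every hover except one singular arm pose. Differential flatness results (Welde et al., 2021; Wei et al., 2021b) cover an arm with $n$ joints using $4+n$ inputs. A chain of passive links can be controlled by the four inputs of a quadrotor (Goodarzi et al., 2014).

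Work on fewer rotors controls only the attitude (Saied et al., 2017), lets the vehicle spin (Mueller and D'Andrea, 2014), or adds motor-driven masses (Tonello and Salamat, 2019). The closest design is the two-motor helicopter of Paulos and Yim (2015), whose hinged blades turn torque modulation into roll and pitch moments. The rotors considered here produce only axial thrust and axial torque. We know of no earlier STLC result for the full state of such a vehicle with two inputs.

We show that two is the minimum number of inputs when the joints may carry springs. The lower bound holds for every arm and every layout of parallel rotors. To attain it, we keep one rotor pair of the vehicle of Wei et al. (2021a), take its links to be slender, and replace both joint motors by springs. At every hover where the arm hangs with a bent elbow, the two rotors then control all 18 states.

The form of Sussmann's condition used by Wei et al. (2021a) fails for this system. Oscillating the total thrust pushes a certain momentum in one direction only, and so does oscillating the difference of the rotor speeds. Our main observation is that these two directions are opposite for every bent, hanging arm of two slender links. Competition between bad brackets is a known phenomenon (Kawski, 1990; Beauchard and Marbach, 2022), and Gherdaoui (2024) gives general obstructions for two inputs whose drifts agree. Our steering argument uses the power series method of Coron and Crépeau (2004); see also Coron (2007, Chapter 8).

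**Paper Outline.** Section 2 describes the vehicles, and Section 3 gives two control-theoretic lemmas. Section 4 derives the equations of motion. Section 5 proves the lower bound, a sign criterion for two rotors, and its consequences for two or more links. Section 6 concludes.

## 2. Systems Description

Let $e_1,e_2,e_3$ be the standard basis. Vectors are written in the base frame unless stated otherwise.

**Definition:** An **Aerial Manipulator (AM)** has the following parts.

- A rigid base carries identical axisymmetric rotors with axes parallel to $e_3$ and axial inertia $J>0$.
- Rotor $j$ sits at $o_j$ and spins in the direction $\sigma_j=\pm1$ at speed $\Omega_j>0$ relative to the base. It produces thrust $F_j=c_T\Omega_j^2$ along $e_3$ and drag torque $-\sigma_j\kappa F_je_3$, where $c_T,\kappa>0$.
- An arm of rigid links has $n$ frictionless revolute joints with angles $\eta$. The joints may carry springs with a smooth potential $V(\eta)$.

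The inputs are the accelerations $\dot\Omega_j$ and the torques $\tau_i$ of the joint motors, if there are any.

**Definition:** A **two-rotor AM** has no joint motors and two rotors, with $o_1=-o_2=\rho e_2$ and $\sigma_1=-\sigma_2=1$. Its joint axes are parallel to $e_2$. The base and each link are mirror symmetric about the $e_1e_3$ plane.

The offset $\rho$ is any real number. The value $\rho=0$ models a coaxial pair. It also models a standard multirotor whose clockwise rotors share one speed and whose counterclockwise rotors share another.

**Definition:** A two-rotor AM is **slender** if the following hold.

- Its $n\ge2$ links are uniform rods of positive mass and length and zero radius, joined end to end.
- The shoulder is at the origin of the base frame. The base, rotors included, has its center of mass there and has inertia $\mathrm{diag}(I_1,I_2,I_3)>0$.
- The springs are linear: $V=\frac12\sum_i k_i(\eta_i-\bar\eta_i)^2$ with $k_i>0$.

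## 3. Preliminaries

**Definition:** A system is **STLC** at an equilibrium $(X^*,u^*)$ if, for all $T,\varepsilon>0$, the states reachable from $X^*$ at time $T$ with $\|u-u^*\|_\infty\le\varepsilon$ contain a neighborhood of $X^*$.

To disprove STLC we may take $T$ and $\varepsilon$ small, so that trajectories stay in a fixed compact neighborhood of $X^*$. The constants in our $O(\cdot)$ estimates are uniform there.

**Lemma 1.** If $Z(0)=0$ and $\dot Z=O(|Z|+|w|)$ on $[0,T]$ with $T\le1$, then
$$\int_0^T|Z|(|Z|+|w|)\,dt=O\Big(T\int_0^T|w|^2dt\Big).$$

**Proof.** The Gronwall and Cauchy–Schwarz inequalities give $\|Z\|_\infty=O(\sqrt T\|w\|_2)$. Hence $\|Z\|_2=O(T\|w\|_2)$. ∎

Now consider a smooth system $\dot X=f(X)+Bu$, where $f(X)=AX+f_2(X)+O(|X|^3)$ and $f_2$ is quadratic. Let $\mathcal C$ be the controllable subspace of $(A,B)$.

**Definition:** A **loop** in an open interval $W\subset(0,T)$ is a smooth solution $(X,u)$ of $\dot X=AX+Bu$ with compact support in $W$. Its **displacement** is
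$$Q=\int_0^Te^{A(T-t)}f_2(X(t))\,dt .$$

Displacements of loops in disjoint intervals add. For any $W$, every point of $\mathcal C$ lies on some loop in $W$.

**Lemma 2.** Suppose that for each $T>0$ there are loops in $(0,T)$, indexed by $\bar X$ in the closed unit ball, whose displacements lie in $\bar X+\mathcal C$. Suppose their inputs $u_{\bar X}$ depend continuously on $\bar X$ in the sup norm. Then the system is STLC at $0$. For fixed $T$, every state at a small distance $\epsilon$ is reached with an input of size $O(\epsilon^{1/2})$.

**Proof.** Choose an input $u'_{\bar X}$, continuous in $\bar X$, that steers the linearization from $0$ to $\bar X-Q\in\mathcal C$. By Taylor expansion, the input $\varepsilon u_{\bar X}+\varepsilon^2u'_{\bar X}$ gives $X(T)=\varepsilon^2\bar X+O(\varepsilon^3)$, uniformly in $\bar X$. This endpoint is continuous in $\bar X$. For small $\varepsilon$, Brouwer's theorem shows that the endpoints cover the ball of radius $\varepsilon^2/2$. ∎

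## 4. System Dynamics

### 4.1 Reduced Dynamics

Following Wei et al. (2021a), we use body-frame momenta as states, but we take them about the overall center of mass. Let $m$ be the total mass. Let $x,v$ be the inertial position and velocity of the center of mass, and let $r(\eta)$ be its position in the base frame. Let $R$ be the base attitude and $\omega$ its angular velocity. Put
$$\nu=(\omega,\dot\eta),\qquad F=\sum_jF_j,\qquad h=J\sum_j\sigma_j\Omega_j .$$

The kinetic energy is
$$\tfrac12m|v|^2+\tfrac12\nu^TM(\eta)\nu+h\omega_3+\tfrac12J\sum_j\Omega_j^2,$$
with $M$ positive definite. The angular momentum $l$ and the joint momentum $p$ therefore satisfy $M\nu=(l-he_3,p)$.

Rotor $j$ has inertial position $x+R(o_j-r(\eta))$, so the thrusts exert the generalized force $-F\nabla r_3$ on the joints. With $S(\omega)z=\omega\times z$, the equations of motion are
$$
\begin{aligned}
\dot x&=v,\qquad m\dot v=FRe_3-mge_3,\qquad \dot R=RS(\omega),\\
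\dot l&=l\times\omega+\sum_jF_j\big[(o_j-r)\times e_3-\sigma_j\kappa e_3\big],\\
\dot p_i&=\tfrac12\nu^T(\partial_iM)\nu-F\partial_ir_3-\partial_iV+\tau_i .
\end{aligned}\tag{1}
$$
They keep this form under affine changes of the joint coordinates.

### 4.2 Two-Rotor Dynamics

For a two-rotor AM, mirror symmetry splits $M$ into two blocks. The block $\mathcal M(\eta)$ acts on $(\omega_2,\dot\eta)$. The block $I(\eta)$ acts on $\omega_\perp$, where $\perp$ denotes the projection onto $\mathrm{span}(e_1,e_3)$. Put
$$N=I^{-1},\qquad \delta=F_1-F_2,\qquad b=\rho e_1-\kappa e_3 .$$
Then
$$
\begin{aligned}
(\omega_2,\dot\eta)&=\mathcal M^{-1}(l_2,p),\qquad \omega_\perp=N(l_\perp-he_3),\\
\dot l&=l\times\omega+Fr_1e_2+\delta b .
\end{aligned}\tag{2}
$$

### 4.3 Slender Arms

For a slender AM we use the link angles $\alpha_i=\eta_1+\dots+\eta_i$ as joint coordinates. They are measured so that link $i$ points along $-(s_i,0,c_i)$, where $s_i=\sin\alpha_i$ and $c_i=\cos\alpha_i$.

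For a particle of the arm, let $\chi_i$ be the length of the part of link $i$ that lies between the particle and the shoulder. Set $\chi_i=0$ on the base. Define
$$\mu_i=\frac1m\int\chi_i\,dm,\qquad C_{ij}=\int(\chi_i-\mu_i)(\chi_j-\mu_j)\,dm,$$
and $\tilde C_{ij}=C_{ij}\cos(\alpha_i-\alpha_j)$. Both matrices are positive definite. With $\mathbf 1=(1,\dots,1)$, summing over particles gives
$$
\begin{aligned}
&r_1=-\mu\cdot s,\qquad r_3=-\mu\cdot c,\qquad
\mathcal M=\begin{bmatrix}I_2+\mathbf 1^T\tilde C\mathbf 1&\mathbf 1^T\tilde C\\ \tilde C\mathbf 1&\tilde C\end{bmatrix},\\
&I_{11}=I_1+c^TCc,\qquad I_{13}=-s^TCc,\qquad I_{33}=I_3+s^TCs .
\end{aligned}\tag{3}
$$

We will use the inequalities
$$\Delta_i:=\mu_1C_{in}-\mu_nC_{i1}=\int\chi_i\,(\mu_1\chi_n-\mu_n\chi_1)\,dm>0. \tag{4}$$
To prove them, note that $\mu_1\chi_n-\mu_n\chi_1$ has integral zero and vanishes on the base. Along the arm it changes sign once, from negative to positive, at a point of the last link. Subtract from the nondecreasing function $\chi_i$ its value at that point. The integral is unchanged, and the integrand becomes nonnegative everywhere and positive near the shoulder.

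## 5. Nonlinear Controllability Assessment

### 5.1 Equilibrium Condition

A **hover** is an equilibrium of (1) with constant rotor speeds. It has $v=0$, $\nu=0$, $Re_3=e_3$ and $F=mg$. By invariance under translation and yaw, we may assume that $x=0$ and $R=\mathrm{Id}$ there. We write $R=\exp S(\theta)$ and $\varphi=F-mg$, and from now on we measure $\eta$ from its hover value.

A two-rotor AM hovers when, in addition,
$$\Omega_1=\Omega_2,\qquad r_1=0,\qquad \nabla(V+mgr_3)=0 .$$
For a slender AM, any pose with $\mu\cdot s=0$ becomes a hover once the rest angles of the springs are chosen to satisfy the last equation.

### 5.2 A Lower Bound on the Number of Inputs

Translations and yaw give a four-dimensional family of hovers. The linearization thus has $\dim\ker A\ge4$, and it is uncontrollable with fewer than four inputs. For the nonlinear system we have the following bound.

**Theorem 1.** Take any hover of any AM, and hold all inputs but one at their hover values. The resulting system, with the constant rotor speeds removed from its state, is not STLC.

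**Proof.** If the remaining input is a joint torque, then $\dot v_3=g(R_{33}-1)\le0$, and no state with $v_3>0$ is reachable.

Otherwise one rotor, with spin direction $\sigma$, has the variable speed $\Omega^*+w$. Then
$$\varphi=c_T(2\Omega^*w+w^2),\qquad h=h^*+\sigma Jw .$$
Let $Z=(\theta,\eta,l-h^*e_3,p)$ and $\mathcal R=|Z|(|Z|+|w|)$. By (1), Lemma 1 applies to $Z$ and $w$.

Let $\Theta$ be the third entry of the vector $M(0)(\theta,\eta)$. Equation (1) gives
$$m\dot v_3=\varphi+O(\mathcal R),\qquad \dot l_3=-\sigma\kappa\varphi+O(\mathcal R),\qquad \dot\Theta=l_3-h+O(\mathcal R).$$
Define
$$\Psi_1=\sigma(l_3-h^*)+\kappa mv_3,\qquad \Psi_2=\sigma\Theta+\kappa mx_3+\frac{Jmv_3}{2c_T\Omega^*}.$$
Then
$$\dot\Psi_1=O(\mathcal R),\qquad \dot\Psi_2=\Psi_1+\frac{J}{2\Omega^*}w^2+O(\mathcal R).$$
By Lemma 1,
$$\Psi_2(T)=\Big(\frac J{2\Omega^*}+O(T)\Big)\int_0^Tw^2dt\ge0$$
for small $T$. Since $\Psi_2$ is a nonzero linear function of the state, the system is not STLC. ∎

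The rotor case is an instance of the degree-three obstruction of Sussmann (1983). It arises because the momentum of a rotor is linear in its speed, while its thrust is quadratic.

### 5.3 A Sign Criterion for Two Rotors

Fix a hover of a two-rotor AM. Near it, $(\varphi,h)$ can replace $(\Omega_1,\Omega_2)$ as coordinates. The inputs $(\dot\varphi,\dot h)$ and $(\dot\Omega_1,\dot\Omega_2)$ are related by a smooth invertible matrix, so either pair gives the same notion of STLC. We use the first pair. The thrust difference is
$$\delta=\frac hJ\sqrt{2c_TF-c_T^2h^2/J^2},$$
whose linear part is $\beta h$ with $\beta=\sqrt{2c_Tmg}/J$.

The dynamics are invariant under reflection in the $e_1e_3$ plane. This reflection fixes the *in-plane* variables $(x_1,x_3,v_1,v_3,\theta_2,\eta,l_2,p,\varphi)$. It negates the *out-of-plane* variables $(x_2,v_2,\theta_\perp,l_\perp,h)$. Consequently, the out-of-plane part of $f_2$ is bilinear in the two groups of variables.

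At the hover, put
$$a=\nabla r_1,\qquad d=\nabla r_3,\qquad H=\nabla^2r_3,\qquad K=\nabla^2V+mgH .$$
The linearization splits into the in-plane system
$$\ddot x_1=g\theta_2,\quad m\ddot x_3=\varphi,\quad \mathcal M(\dot\theta_2,\dot\eta)=(l_2,p),\quad \dot l_2=mg\,a\cdot\eta,\quad \dot p=-K\eta-\varphi d, \tag{5}$$
and the out-of-plane system
$$\ddot x_2=-g\theta_1,\qquad \dot\theta_\perp=N(l_\perp-he_3),\qquad \dot l_\perp=\beta hb. \tag{6}$$

Assume that $K$ is invertible and set $\zeta=mgK^{-1}a$. Along (5), the linear functions
$$E=l_2+\zeta\cdot p+m(\zeta\cdot d)v_3,\qquad \Lambda=(1,\zeta)^T\mathcal M(0)(\theta_2,\eta)+m(\zeta\cdot d)x_3$$
satisfy $\dot E=0$ and $\dot\Lambda=E$, whatever the inputs.

Let $\partial_\zeta$ denote the derivative in the direction $\zeta$, and let $y=(y_0,y_\eta)=-\mathcal M^{-1}(0,d)$. Evaluating at the hover, define
$$\Gamma_1=\tfrac12y^T(\partial_\zeta\mathcal M)y-(a-H\zeta)\cdot y_\eta,\qquad \Gamma_2=\tfrac12(Ne_3)^T(\partial_\zeta I)(Ne_3). \tag{7}$$
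The positive half of the criterion needs three nondegeneracy conditions.

- **(A1)** $\zeta\cdot d\ne0$.
- **(A2)** Some entry of $\mathcal M$ that couples pitch to a joint is nonzero.
- **(A3)** For complex $\lambda\neq0$, the equation $\lambda\mathcal M(z_0,z)=(0,\,mgz_0a-Kz)$ has no nonzero complex solution $(z_0,z)$ with $d\cdot z=0$.

**Theorem 2.** Consider a hover of a two-rotor AM at which $K$ is invertible.

(i) If $\Gamma_1\Gamma_2>0$, the AM is not STLC.

(ii) If $\Gamma_1\Gamma_2<0$ and (A1)–(A3) hold, the AM is STLC. In any fixed time, inputs of size $O(\epsilon^{1/2})$ reach all states within a small distance $\epsilon$ of the hover. The exponent $1/2$ cannot be increased.

**Proof.** *Step 1: the drift of $E$.* By (1) and (2),
$$\dot E=e_2\cdot(l\times\omega)+\tfrac12\nu^T(\partial_\zeta M)\nu+\varphi U_1+U_0,$$
where
$$U_1=r_1-\partial_\zeta r_3+(\zeta\cdot d)R_{33},\qquad U_0=mgU_1-\partial_\zeta V-mg\,\zeta\cdot d .$$
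Both functions depend only on $(\theta,\eta)$ and vanish at the hover. The linear part of $U_1$ is $(a-H\zeta)\cdot\eta$. That of $U_0$ is $(mga-K\zeta)\cdot\eta=0$.

Put
$$w(t)=\int_0^t\varphi,\qquad Z=(\theta,\eta,l,p+wd),\qquad \mathcal R=|Z|(|Z|+|w|+|h|).$$
Then $\dot Z=O(|Z|+|w|+|h|)$, and (2) gives
$$(\omega_2,\dot\eta)=wy+O(|Z|),\qquad \omega_\perp=-hNe_3+O(|Z|).$$
Using $\varphi U_1=\frac d{dt}(wU_1)-w\dot U_1$, we obtain
$$\dot E=\frac d{dt}(wU_1)+\Gamma_1w^2+\Gamma_2h^2+O(\mathcal R). \tag{8}$$

Suppose $\Gamma_1\Gamma_2>0$. By (8) and Lemma 1, every state with $(\theta,\eta)=0$ that is reachable in a short time has $\Gamma_1E\ge0$. This proves (i). From here on we assume the hypotheses of (ii).

*Step 2: the in-plane controllable subspace is $\{E=\Lambda=0\}$.* Write (5) as $\ddot Y=\mathcal AY+\varphi\mathcal B$, with $Y=(x_1,x_3,\theta_2,\eta)$. The controllable subspace consists of the states whose $Y$ and $\dot Y$ lie in $\mathrm{span}\{\mathcal A^j\mathcal B:j\ge0\}$. It suffices to show that the annihilator $\mathcal N$ of this span is the line through $\Lambda$.

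Any linear function of $Y$ has the form
$$\ell=\ell_1x_1+\ell_3x_3+(z_0,z)^T\mathcal M(\theta_2,\eta).$$
It satisfies
$$\ell\mathcal AY=g\ell_1\theta_2+(mgz_0a-Kz)\cdot\eta,\qquad \ell\mathcal B=\ell_3/m-d\cdot z .$$
The map $\ell\mapsto\ell\mathcal A$ preserves $\mathcal N$. An eigenvector with a nonzero eigenvalue would have $\ell_1=\ell_3=0$ and $d\cdot z=0$, contrary to (A3). The map is therefore nilpotent on $\mathcal N$.

The same formulas show that its kernel in $\mathcal N$ is the line through $\Lambda$. By (A1), $\Lambda$ involves $x_3$, whereas $\ell\mathcal A$ never does. So $\Lambda$ is not in the image, and $\mathcal N$ equals that line.

*Step 3: in-plane displacements.* Fix an interval $W$ and a nonzero $\xi_W\in C_c^\infty(W)$. Each $\psi\in C_c^\infty(W)$ defines an in-plane loop by
$$Y=\mathrm{adj}(\partial_t^2-\mathcal A)\mathcal B\,\psi,\qquad \varphi=\det(\partial_t^2-\mathcal A)\,\psi .$$
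Take $\psi=\pm\lambda^{-2n-5}\xi_W\sin\lambda t$ with $\lambda$ large. The determinant has order $2n+6$, so a suitable sign gives
$$w=\xi_W\cos\lambda t+O(1/\lambda),\qquad Z=O(1/\lambda),\qquad h=0 .$$

Each $\psi\in C_c^\infty(W)$ also defines an out-of-plane loop by
$$h=\psi^{(4)},\quad l_\perp=\beta\psi'''b,\quad \theta_\perp=N(\beta\psi''b-\psi'''e_3),\quad x_2=-g\,e_1\cdot N(\beta\psi b-\psi'e_3). \tag{9}$$
Here $\psi=\lambda^{-4}\xi_W\cos\lambda t$ gives
$$h=\xi_W\cos\lambda t+O(1/\lambda),\qquad Z=O(1/\lambda),\qquad w=0 .$$

Along any loop, the computation behind (8), applied to the quadratic terms alone, gives
$$Ef_2=\frac d{dt}\big[w\,(a-H\zeta)\cdot\eta\big]+\Gamma_1w^2+\Gamma_2h^2+O(\mathcal R).$$
Also $\Lambda f_2=O(\mathcal R)$, $Ee^{At}=E$ and $\Lambda e^{At}=\Lambda+tE$. Hence, as $\lambda\to\infty$,
$$(EQ,\Lambda Q)\to\frac{\Gamma_i}2\Big(\int\xi_W^2\,dt,\ \int(T-t)\xi_W^2\,dt\Big),$$
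with $i=1$ for the in-plane loops and $i=2$ for the out-of-plane loops. By bilinearity, neither kind has any out-of-plane displacement.

Take three consecutive disjoint intervals and use an in-plane, an out-of-plane and an in-plane loop in them. Up to one overall sign, the three limits are positive multiples of $(1,t_1)$, $-(1,t_2)$ and $(1,t_3)$, with $t_1>t_2>t_3$. These vectors positively span $\mathbb R^2$. So do the three vectors $(EQ,\Lambda Q)$ for a fixed large $\lambda$.

*Step 4: out-of-plane displacements.* Fix an interval $W$. Let $\mathcal V$ be spanned by the controllable subspace of (6) and the out-of-plane displacements of all loops in $W$. We claim that $\mathcal V$ is the whole out-of-plane space.

Delaying a loop by a small time $t_0$ multiplies its displacement by $e^{-At_0}$, so $\mathcal V$ is $A$-invariant. The matrix $A$ is nilpotent on the out-of-plane space. If $\mathcal V$ were proper, some nonzero out-of-plane linear function would therefore vanish on $\mathcal V$ and on the range of $A$. By (6), this function must be a multiple of $(b\times e_2)\cdot l$. It remains to find a loop whose displacement it does not annihilate.

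By (2),
$$\frac d{dt}\big[(b\times e_2)\cdot l\big]=(b\cdot l)\omega_2-(b\cdot\omega)l_2 .$$
Evaluate the right side on the sum of an in-plane loop and a loop (9). After one integration by parts, its integral is $\beta\int\psi'''\Phi\,dt$, where
$$\Phi=|b|^2\omega_2-(b\cdot Nb)\,l_2-\frac{mg}\beta(b\cdot Ne_3)\,a\cdot\eta .$$

This is a linear function of the in-plane state. It is nonzero, because $\omega_2$ depends on $p$ by (A2). It involves neither $x_3$ nor $v_3$, so by (A1) it is not a combination of $E$ and $\Lambda$. By Step 2, some in-plane loop in $W$ has $\Phi(t)\not\equiv0$. Taking $\psi=\Phi'''$ makes the integral equal to $-\beta\int(\Phi''')^2dt$, which is nonzero because $\Phi$ has compact support. The claim follows.

*Step 5: steering.* Reserve three intervals for Step 3. By Step 4, we can choose loops in further disjoint intervals whose out-of-plane displacements form a basis modulo the controllable subspace of (6).

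Given $\bar X$, multiply the out-of-plane parts of these loops by real factors so that their sum produces the out-of-plane part of $\bar X$ modulo $\mathcal C$. By bilinearity, the factors are linear in $\bar X$.

Write the remaining error in $(E,\Lambda)$ as a nonnegative combination of the three vectors of Step 3, with coefficients continuous in $\bar X$. Add those three loops, scaled by the square roots of the coefficients. By Step 2 the total displacement lies in $\bar X+\mathcal C$, so Lemma 2 applies.

Finally, $\dot E=O(|X|^2)$ gives $E(T)=O(\|u\|_\infty^2)$. This shows that the exponent $1/2$ is sharp. ∎

Let $g_j=\partial/\partial\Omega_j$ be the original input fields. At the hover, $E$ annihilates all brackets of degree at most two, but it takes the value $\pm2J^2\Gamma_2\neq0$ on the bad brackets $[g_j,[f,g_j]]$. The bracket test used by Wei et al. (2021a) therefore fails at every hover covered by (ii).

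### 5.4 The Two-Link Arm

We first evaluate (7) for a slender AM with any number of links, at a hover where $K$ is invertible. By (3),
$$H=\mathrm{diag}(\mu_ic_i),\qquad a=-H\mathbf 1,\qquad d_i=\mu_is_i,$$
and
$$z^TKz=k_1z_1^2+\sum_{i\ge2}k_i(z_i-z_{i-1})^2+mg\,z^THz .$$
Call the hover **hanging** if all $c_i>0$. In that case $K$ is positive definite.

Put $\xi=\mathbf 1+\zeta$. Then
$$K\xi=(k_1,0,\dots,0),\qquad a-H\zeta=-H\xi. \tag{10}$$
Since $\mathbf 1\cdot d=0$, we have $y_0=0$ and $y_\eta=-\tilde C^{-1}d$.

Next, $Ne_3=N_{33}(\vartheta e_1+e_3)$ with $\vartheta=s^TCc/(I_1+c^TCc)$. For a fixed number $\vartheta$,
$$(\vartheta e_1+e_3)^TI(\vartheta e_1+e_3)=I_1\vartheta^2+I_3+(s-\vartheta c)^TC(s-\vartheta c).$$
Setting $G=C(s-\vartheta c)$, we obtain
$$\Gamma_1=\tfrac12y_\eta^T(\partial_\zeta\tilde C)y_\eta+\xi^THy_\eta,\qquad \Gamma_2=N_{33}^2\sum_i\zeta_iG_i(c_i+\vartheta s_i). \tag{11}$$

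Condition (A2) always holds, because $\tilde C\mathbf 1\ne0$. If the equation in (A3) has a nonzero solution with $z=z_1\mathbf 1$, its first row reads $I_2z_0+(z_0+z_1)\mathbf 1^T\tilde C\mathbf 1=0$. We may then normalize $z_0+z_1=1$, and the other rows require
$$\tilde C\mathbf 1\ \text{ parallel to }\ mgH\mathbf 1+k_1\big(1+\mathbf 1^T\tilde C\mathbf 1/I_2\big)(1,0,\dots,0). \tag{12}$$

**Theorem 3.** Consider a hanging hover of a slender two-link AM, with any masses, lengths, stiffnesses and rotor parameters.

(i) The AM is STLC if and only if its elbow is bent, that is, $\alpha_1\ne\alpha_2$.

(ii) Lock both joints at the hover pose. If $b$ is not a principal axis of inertia, the resulting rigid vehicle is not STLC.

**Proof.** *Bent elbow.* Since $\mu\cdot s=0$, the numbers $s_1$ and $s_2$ are nonzero and have opposite signs. Replacing $\alpha$ by $-\alpha$ negates both $\Gamma_1$ and $\Gamma_2$ and preserves (A1)–(A3). So assume $s_1<0<s_2$, and put $\gamma=\alpha_2-\alpha_1\in(0,\pi)$. We verify the hypotheses of Theorem 2(ii).

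The second row of $K\xi=(k_1,0)$ and the sum of its two rows read
$$(k_2+mg\mu_2c_2)\xi_2=k_2\xi_1,\qquad (k_1+mg\mu_1c_1)\xi_1+mg\mu_2c_2\xi_2=k_1 .$$
Hence
$$0<\xi_2<\xi_1<1,\qquad \zeta_2<\zeta_1<0. \tag{13}$$
As $d=\mu_2s_2(-1,1)$, condition (A1) follows.

*The sign of $\Gamma_1$.* Write $\tilde C\mathbf 1=(L_1,L_2)$, so that $L_i=C_{ii}+C_{12}\cos\gamma$. Then
$$y_\eta=(y_1,y_2)=\frac{\mu_2s_2}{\det\tilde C}(L_2,-L_1).$$
We have $C_{12}=\int\chi_2(\chi_1-\mu_1)\,dm>0$, because $\chi_1$ is maximal on the second link. We claim that
$$
\begin{aligned}
L_2&>\Delta_2/\mu_1,\\
\mu_1c_1L_2-\mu_2c_2L_1&=c_2\Delta_1+c_1\Delta_2,\\
\mu_1c_1\det\tilde C-\mu_2s_2C_{12}L_1\sin\gamma&=\mu_1c_1\det C+s_2C_{12}\Delta_1\sin\gamma .
\end{aligned}\tag{14}
$$

The first line follows from $\cos\gamma>s_1s_2>-\mu_2/\mu_1$. In the second line, the left side minus the right side is
$$C_{12}\big[\mu_2(c_1-c_2\cos\gamma)-\mu_1(c_2-c_1\cos\gamma)\big]=C_{12}(\mu\cdot s)\sin\gamma=0 .$$
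For the third line, use $\det\tilde C=\det C+C_{12}^2\sin^2\gamma$ together with
$$\mu_1c_1\sin\gamma-\mu_2s_2\cos\gamma=\mu_1(c_1\sin\gamma+s_1\cos\gamma)=\mu_1s_2 .$$

By (4), all three right sides in (14) are positive. Now (11) reads
$$\Gamma_1=\xi_2(\mu_1c_1y_1+\mu_2c_2y_2)+(\xi_1-\xi_2)\,y_1\,(\mu_1c_1+C_{12}y_2\sin\gamma).$$
Every factor is positive by (13) and (14), so $\Gamma_1>0$.

*The sign of $\Gamma_2$.* Since $Cs=(s_2/\mu_1)(\Delta_1,\Delta_2)$, we have $\vartheta>0$. Moreover
$$c\cdot G=\vartheta I_1>0,\qquad s\cdot G=s^TCs-\frac{(s^TCc)^2}{I_1+c^TCc}>0,$$
where the last inequality follows from Cauchy–Schwarz. Consequently $G_2\sin\gamma=c_1(s\cdot G)-s_1(c\cdot G)>0$. By (11) and (13),
$$\Gamma_2/N_{33}^2=\zeta_1(c\cdot G+\vartheta\,s\cdot G)+(\zeta_2-\zeta_1)G_2(c_2+\vartheta s_2)<0 .$$

It remains to check (A3). Here $d\cdot z=0$ forces $z$ to be a multiple of $\mathbf 1$. Then (12) would require
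$$mg(\mu_1c_1L_2-\mu_2c_2L_1)+k_1\big(1+\mathbf 1^T\tilde C\mathbf 1/I_2\big)L_2=0,$$
which contradicts (14). The AM is therefore STLC.

*Straight or locked arm.* A hanging hover with a straight elbow has $\alpha=0$. There $\nabla r_3$, $\nabla V$ and the first derivatives of $\mathcal M$, $I_{11}$ and $I_{33}$ vanish, while $\nabla I_{13}=-C\mathbf 1$. Thus
$$\dot p=-\omega_1\omega_3\,C\mathbf 1+O(|\alpha|). \tag{15}$$
If $\rho=0$, the set $\{\alpha=0,\ p=0,\ l_1=l_2=0\}$ is invariant for all inputs, and STLC fails.

We treat the straight arm with $\rho\ne0$ and the locked arm together. Put
$$q(t)=\int_0^t\delta,\qquad \mathcal J(t)=\int_0^tq^2,\qquad Z=(\alpha,\,l_\perp-qb),\qquad P=(l_2,p),$$
omitting $\alpha$ and $p$ when the arm is locked. We have $\omega_\perp=N(qb-he_3)+O(|Z|)$. Hence (2), together with (15) in the straight case, gives
$$\dot Z=O(|P|),\qquad \dot P=q^2P_1+qhP_2+O(|Z|)$$
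for constant vectors $P_1$ and $P_2$.

In both cases $P_1\neq0$. For the straight arm, its joint part is $\rho\kappa\,C\mathbf 1/(I_{11}I_{33})$. For the locked arm, $P_1=e_2\cdot(b\times Nb)$, which is nonzero when $b$ is not a principal axis.

Write $h=\varrho\dot q$, where $\varrho=J/(c_T(\Omega_1+\Omega_2))$. Inputs bounded by $\varepsilon$ give $\dot\varrho=O(\varepsilon)$. Integrating $qh$ by parts yields
$$P(t)=\mathcal J(t)P_1+O\Big(q(t)^2+\varepsilon\mathcal J(t)+\int_0^t|Z|\Big).$$
Gronwall's inequality now gives $Z(t)=O(\mathcal J(t))$.

If $l_\perp(T)=0$, then $q(T)=O(\mathcal J(T))$, and so $q(T)^2=O(T\mathcal J(T))$. It follows that
$$P_1\cdot P(T)=\big(|P_1|^2+O(\varepsilon+T)\big)\mathcal J(T)\ge0$$
for small $\varepsilon$ and $T$. States with $l_\perp=0$ and $P_1\cdot P<0$ are therefore unreachable. ∎

The proof excludes the straight arm by a drift of its own, but part (i) of Theorem 2 also occurs for two links. Reflect a bent hanging pose with $s_1<0<s_2$ so that the arm stands above the base, and let $k_1=k_2\to\infty$. This negates $c$, $H$ and $\vartheta$, and it preserves $y$ and $G$. It also gives $0<\zeta_1<\zeta_2\to0$. By (11), $\Gamma_1$ and $\Gamma_2$ are then both negative for stiff enough springs, so the standing pose is not STLC.

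### 5.5 Any Number of Links

**Theorem 4.** For every $n\ge2$ and every choice of base, rotors and rods, there are spring stiffnesses and rest angles for which the slender AM is STLC at a hanging hover.

**Proof.** *Opposite signs.* Let $D=\mathrm{diag}(\mu)$. Consider hanging poses with $s=\epsilon\bar s$, where $\mu\cdot\bar s=0$. By (11), as $\epsilon\to0$,
$$\frac{\Gamma_1}\epsilon\to-\xi^TDC^{-1}D\bar s,\qquad \frac{\Gamma_2}\epsilon\to\frac1{I_3^2}\,\zeta^T\Big(C\bar s-\frac{\mathbf 1^TC\bar s}{I_1+\mathbf 1^TC\mathbf 1}\,C\mathbf 1\Big),$$
with $\xi$ and $\zeta$ evaluated at $\epsilon=0$.

Fix $k_1$ and let $k_2,\dots,k_n\to\infty$. By (10), $\xi$ tends to $k_1\mathbf 1/(k_1+mg\,\mu\cdot\mathbf 1)$. The two limits above then tend to positive multiples of $-\mu^TC^{-1}D\bar s$ and $-\mathbf 1^TC\bar s$. Choose
$$\bar s=D^{-1}C\mathbf 1-\frac{\mathbf 1^TC\mathbf 1}{\mu\cdot\mathbf 1}\,\mathbf 1 ,$$
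which satisfies $\mu\cdot\bar s=0$. The Cauchy–Schwarz inequality gives
$$\mu^TC^{-1}D\bar s=\mu\cdot\mathbf 1-\frac{(\mathbf 1^TC\mathbf 1)(\mu^TC^{-1}\mu)}{\mu\cdot\mathbf 1}<0,$$
$$\mathbf 1^TC\bar s=\mathbf 1^TCD^{-1}C\mathbf 1-\frac{(\mathbf 1^TC\mathbf 1)^2}{\mathbf 1^TD\mathbf 1}>0 .$$
Both inequalities are strict, because summing (4) over $i$ shows that $C\mathbf 1$ is not parallel to $\mu$.

Perturb $\bar s$ slightly, keeping $\mu\cdot\bar s=0$, so that $\sum_{j\ge i}\mu_j\bar s_j\ne0$ for $i=2,\dots,n$. Fix large $k_2,\dots,k_n$ and then a small $\epsilon>0$. At this pose, $\Gamma_1>0>\Gamma_2$ for an open set of stiffnesses, with the rest angles adjusted to keep the pose a hover.

*Nondegeneracy.* It suffices to show that (A1) and (A3) hold at this pose for almost all stiffnesses. Return to the relative joint angles. In these coordinates $K$ is $\mathrm{diag}(k_i)$ plus a fixed matrix, every $a_i$ is negative, and $d_i\ne0$ for $i\ge2$.

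The rational function $a^TK^{-1}d$ has leading term $\sum_ia_id_i/k_i$ when all stiffnesses are scaled up together. It is therefore not identically zero, and (A1) holds almost everywhere.

In (A3), the first row expresses $z_0$ linearly in $z$. The other rows become
$$k_iz_i=(M'z+\lambda M''z)_i,$$
where the matrices $M'$ and $M''$ do not depend on the stiffnesses. Let $\mathcal S$ be the support of $z\neq0$.

If $\mathcal S\ne\{1\}$, then $d\cdot z=0$ is a nontrivial constraint on vectors supported in $\mathcal S$. Up to scale, it leaves at most $|\mathcal S|-2$ parameters in $z$, and no solution if $|\mathcal S|=1$. Counting $\lambda$, the $|\mathcal S|$ numbers $k_i$ with $i\in\mathcal S$ are rational functions of at most $|\mathcal S|-1$ complex parameters. They therefore satisfy a nontrivial polynomial relation, which holds only on a null set of stiffnesses.

If $\mathcal S=\{1\}$, then $z$ is a multiple of $\mathbf 1$ in link angles. In that case (12) must hold, which happens for at most one value of $k_1$.

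There are finitely many supports, so (A3) holds almost everywhere. Theorem 2(ii) completes the proof. ∎

Under (A1), Step 2 shows that (A3) says exactly that the in-plane controllable subspace has its largest possible dimension. All hypotheses of Theorem 2(ii) are thus open conditions. At a given hover, the positive conclusions of Theorems 3 and 4 consequently persist for cylindrical links of small enough radius.

## 6. Conclusion

For aerial manipulators with fixed parallel rotors of positive inertia and frictionless elastic joints, the least number of inputs that can give STLC at hover is two. With the slender planar two-link arm, one rotor pair attains this minimum at exactly those hanging hovers where the elbow is bent. With suitable springs the minimum does not grow with the number of links. The passive arm is what makes this possible, since the same vehicle with locked joints is in general not STLC.

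These results concern reachability near hover, and they have limits. Inputs of order $\epsilon^{1/2}$ are needed for some displacements of size $\epsilon$. One of the two competing drifts carries the factor $J^2$, so the reachable neighborhood may be very small for light rotors. Joint friction and loss of mirror symmetry change the quadratic terms and are not covered here.
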